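# Continuum armed bandits with sparse gradients in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuum armed bandits on $[0,1]^d$ whose reward function is continuously differentiable, is Hölder smooth of order $\beta>0$, and has at every point a gradient within $\ell_1$ distance $\eta$ of an $s$-sparse vector. The $s$ active coordinates may change from point to point, so the reward can depend on all $d$ variables. No concavity is assumed. For stochastic rewards we give an algorithm with regret $O\big(T^{\frac{\beta+s}{2\beta+s}}+\eta T\big)$ after $T$ rounds, where the constant is polynomial in $s$ and independent of $d$. The first term is optimal for every $d\ge s$, and the second once $d\ge 8\log T$. For adversarial rewards we obtain the same bound up to a logarithmic factor. The proof shows that many small cubes contain a nearly optimal point, and that on each small cube the reward is close to a polynomial in $s$ fixed variables. The player searches randomly chosen cubes by tying coordinates together, and never identifies an active coordinate.

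## 1. Introduction

In a continuum armed bandit problem, a player picks a point of $[0,1]^d$ in each of $T$ rounds and sees only the reward at that point. Its *regret* is the expected amount by which its total reward falls short of that of the best fixed point. If the reward is only known to be Hölder smooth of order $\beta$, the optimal regret exponent is $\frac{\beta+d}{2\beta+d}$. The reason is that a small bump can be hidden in any one of exponentially many cells. Useful guarantees in high dimensions therefore require more structure, and two kinds of sparsity have been studied.

1. *Few variables.* The function depends on an unknown but fixed set of $s$ coordinates.
2. *Sparse gradients.* At each point, all but $s$ partial derivatives are zero or small. Which ones these are may depend on the point.

The second assumption is common in high dimensional zeroth-order optimization, and it is much weaker than the first. For example, let $\psi$ be a smooth bump of height one supported in $(0,1)$, let $m<d$, and put
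$$f(x)=m^{-\beta}\sum_{j=1}^m\psi(mx_1-j+1)\,x_{j+1}.$$
This function has bounded Hölder norm and 2-sparse gradients. Yet its uniform distance from every function of fewer than $m$ variables is at least $m^{-\beta}/2$.

The known optimization guarantees under the second assumption either require convexity or promise only a stationary point. To our knowledge it has remained open whether sparse gradients remove the curse of dimensionality from *global* optimization. There is reason to doubt it. For $v\in\{0,1\}^d$, the Lipschitz function
$$\big(\tfrac12-\|x-v\|_\infty\big)_+ \tag{1.1}$$
has a 1-sparse gradient almost everywhere, and finding its support takes on the order of $2^d$ trials. We show that the answer is nevertheless positive as soon as the gradient is continuous, and we determine the minimax regret.

### Related Work

Continuum armed bandits go back to Agrawal [1]. The optimal exponent for $\beta\le1$ was found by Kleinberg [2] on the interval; see [3] for Lipschitz rewards on the cube. Liu, Wang and Singh [4] obtained regret $\tilde O\big(T^{\frac{\beta+d}{2\beta+d}}\big)$ for $\beta>1$ by treating each cell of a grid as a misspecified linear bandit.

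For functions of few variables, DeVore, Petrova and Wojtaszczyk [5] built sampling sets by partitioning the coordinates into $s$ classes and giving all coordinates of a class the same value. Tyagi and Gärtner [6] ran finite armed bandit algorithms on these sets. For $\beta\le 1$ they obtained regret $\mathrm{poly}(s)\,T^{\frac{\beta+s}{2\beta+s}}(\log T\log d)^{\frac{\beta}{2\beta+s}}$. They also let the active set change over time, but it never depends on the point played. In Bayesian optimization, Chen, Castro and Krause [7] first select the relevant variables, while Nayebi, Munteanu and Poloczek [8] tie coordinates by hashing.

Sparse gradients with varying support were considered by Wang, Du, Balakrishnan and Singh [9], who proved bounds logarithmic in $d$ for convex functions. Balasubramanian and Ghadimi [10] studied random gradient estimators under the same sparsity condition. Cai, McKenzie, Yin and Zhang [11] pointed out that this analysis needs a fixed support. They introduced approximately sparse gradients, and for exactly sparse ones they found $\varepsilon$-stationary points with $O(s\varepsilon^{-2}\log d)$ queries. Qiu and Tong [12] lowered $\log d$ to $\log\log(d/s)$. In regression, Kohler, Krzyżak and Langer [13] let the active variables differ between finitely many polytopes. A first sign that sparse gradients constrain a function globally is the theorem of Bruckner, Petruska, Preiss and Thomson [14] that solutions of $u_xu_y=0$ in the plane depend on one variable only.

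### Our Contributions

We prove that the minimax regret in the stochastic model is of order $T^{\frac{\beta+s}{2\beta+s}}+\eta T$ in high dimensions, where $\eta$ bounds the total size of the inactive partial derivatives. When $\eta=0$, this is the rate for a function of $s$ *known* variables. The best exponent previously available for this class was, as far as we know, the generic $\frac{\beta+d}{2\beta+d}$.

We assume nothing about the number or shape of the regions on which the active set is constant. The algorithm need not know $\eta$, and it runs in time $d\cdot\mathrm{poly}(T)$ for fixed $s$ and $\beta$. We also treat an oblivious adversary, at the price of a logarithmic factor.

### Organization of the paper

Section 2 gives the models and the main results. Section 3 analyzes a walk that nearly preserves the reward, which provides all the structure needed when $\beta\le1$. Section 4 handles general $\beta$ and proves the upper and lower bounds. Section 5 concludes. A standard elimination routine is analyzed in the appendix.

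## 2. Problem Setup and Notation

Fix $1\le s\le d$, $\eta\in[0,1]$ and $\beta=r+\alpha$, where $r\ge0$ is an integer and $\alpha\in(0,1]$. We write $[d]=\{1,\dots,d\}$. For $u\in\mathbb R^d$ and $J\subseteq[d]$, the vector $u_J$ agrees with $u$ on $J$ and is zero elsewhere. The letter $C$ denotes constants that depend only on $s$ and $\beta$ and that, for fixed $\beta$, grow at most polynomially in $s$.

**Assumption 1.** The function $f:[0,1]^d\to\mathbb R$ is continuously differentiable, and for every $x$ there is a set $S(x)\subseteq[d]$ with $|S(x)|\le s$ and
$$\sum_{i\notin S(x)}|\partial_if(x)|\le\eta .$$

The case $\eta=0$ is exact gradient sparsity as in [9, 10]. Positive $\eta$ allows dense gradients whose sorted entries decay, as in [11].

**Assumption 2.** The partial derivatives of $f$ of orders $0,\dots,r$ are continuous and bounded by $1$ in absolute value. Those of order $r$ satisfy $|\partial^\gamma f(x)-\partial^\gamma f(y)|\le\|x-y\|_2^\alpha$.

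Let $\mathcal F$ be the class of functions satisfying both assumptions, and write $f^*=\max f$. When $\beta\le1$, no modulus of continuity is imposed on the gradient. The player knows $s$, $\beta$ and the horizon $T\ge4$. In round $t$ it plays $X_t\in[0,1]^d$ and observes $Y_t$, generated in one of two ways.

- *Stochastic model.* There is an unknown $f\in\mathcal F$, and $Y_t=f(X_t)+\xi_t$. Given the past and $X_t$, the law of $\xi_t$ depends only on $X_t$ and satisfies $\mathbb Ee^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all real $\lambda$. We put $f_t=f$.
- *Adversarial model.* Functions $f_1,\dots,f_T\in\mathcal F$ are fixed in advance, and $Y_t=f_t(X_t)$. They satisfy Assumption 1 with a common, unknown map $x\mapsto S(x)$.

In both models the regret is
$$R(T)=\max_x\sum_{t=1}^Tf_t(x)-\mathbb E\sum_{t=1}^Tf_t(X_t).$$

**Main results.** Our first result bounds the stochastic regret with no dependence on $d$ and no logarithmic factor. It is proved in Section 4.1.

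**Theorem 1.** *In the stochastic model there is an algorithm, which does not use $\eta$, such that for every $d$ and every $f\in\mathcal F$,*
$$R(T)\le C\Big(T^{\frac{\beta+s}{2\beta+s}}+\eta T\Big).$$

The same strategy sets serve against an adversary, as we show in Section 4.2.

**Theorem 2.** *In the adversarial model with $\eta$ known, there is an algorithm with*
$$R(T)\le C\Big(T^{\frac{\beta+s}{2\beta+s}}(\log T)^{\frac{2\beta}{2\beta+s}}+\eta T\Big).$$

Finally, Section 4.3 shows that neither term of Theorem 1 can be improved.

**Theorem 3.** *There is $c=c(s,\beta)>0$ such that the following holds in the stochastic model with standard Gaussian noise. Every algorithm has $R(T)\ge c\,T^{\frac{\beta+s}{2\beta+s}}$ for some $f\in\mathcal F$. If $d\ge8\log T$, it also has $R(T)\ge c\,\eta T$ for some $f\in\mathcal F$.*

## 3. Analysis for the case $\beta\le1$

When $\beta\le1$, a random grid point turns out to be nearly optimal with a probability that does not depend on $d$. The two lemmas behind this fact use only Assumption 1, so they remain available for every $\beta$.

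### A walk along inactive coordinates

Fix $f$, the map $S(\cdot)$ and a number $\eta'>\eta$. By uniform continuity, every small enough $\tau>0$ satisfies
$$\|u-v\|_\infty\le\tau\quad\Longrightarrow\quad\|\nabla f(u)-\nabla f(v)\|_1\le\eta'-\eta. \tag{3.1}$$

The *walk from $x$ toward $y$* starts at $u=x$. Call coordinate $i$ *unfinished* if $u_i\ne y_i$. If at most $s$ coordinates are unfinished, the walk stops. Otherwise it makes a step, in which all coordinates $i\notin S(u)$ move simultaneously toward $y_i$, each by $\min(\tau,|y_i-u_i|)$. The walk is used only in the analysis.

**Lemma 1.** *Let $f$ satisfy Assumption 1 and let $x,y\in[0,1]^d$. There is a point $z$, with each $z_i$ between $x_i$ and $y_i$, that differs from $y$ in at most $s$ coordinates and satisfies*
$$|f(z)-f(x)|\le(s+1)\,\eta\,\|x-y\|_\infty .$$

*Proof.* A step from $u$ is supported outside $S(u)$ and has $\ell_\infty$ length at most $\tau$. By (3.1) it changes $f$ by at most $\tau\eta'$.

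Each coordinate moves at most $\lceil\|x-y\|_\infty/\tau\rceil$ times, and some coordinate moves in each step, so the walk stops. If it makes any step, choose $s+1$ coordinates that are unfinished just before the last one. They are unfinished before every step, and $S(u)$ cannot contain all of them. Hence at least one of them moves in every step, and there are at most $(s+1)\lceil\|x-y\|_\infty/\tau\rceil$ steps. The endpoint $z$ therefore satisfies
$$|f(z)-f(x)|\le(s+1)\,\eta'\,(\|x-y\|_\infty+\tau). \tag{3.2}$$
The points between $x$ and $y$ that differ from $y$ in at most $s$ coordinates form a compact set. Letting $\eta'\downarrow\eta$ and $\tau\downarrow0$ proves the lemma. ∎

Starting the walk at a maximizer, we see that every point can be made nearly optimal by changing $s$ coordinates. A direct count would now lose a factor $\binom ds$ for the choice of these coordinates. We avoid the loss by showing that the rounded endpoint determines them.

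For an integer $M\ge1$ put
$$h=\frac1{M+1},\qquad \Gamma=\{h,2h,\dots,Mh\},\qquad Q(y)=y+[-h,h]^d\quad(y\in\Gamma^d).$$
Each cube $Q(y)$ lies in $[0,1]^d$.

**Lemma 2.** *Let $f$ satisfy Assumption 1. At least a fraction $M^{-s}$ of the points $y\in\Gamma^d$ satisfy*
$$\max_{Q(y)}f\ge f^*-(s+1)\eta .$$

*Proof.* Fix a maximizer $x^*$, and fix $\eta'$ and $\tau$ as above. For $y\in\Gamma^d$, let $z(y)$ be the endpoint of the walk from $x^*$ toward $y$. Let $E(y)$ be the set of coordinates left unfinished, so that $|E(y)|\le s$.

Define $\bar y\in\Gamma^d$ as follows. For $i\notin E(y)$ put $\bar y_i=y_i$. For $i\in E(y)$, let $\bar y_i$ be the first point of $\Gamma$ strictly beyond $z_i(y)$ in the direction of $y_i$. It exists because $y_i\in\Gamma$. Then $z(y)\in Q(\bar y)$, and (3.2) gives
$$\max_{Q(\bar y)}f\ge f^*-(s+1)\eta'(1+\tau). \tag{3.3}$$

We claim that the walks from $x^*$ toward $y$ and toward $\bar y$ are identical. Suppose they have agreed so far and are at $u$. The coordinates outside $E(y)$ have the same target in both walks. A coordinate $i\in E(y)$ lies between $x_i^*$ and $z_i(y)$, so it is unfinished in both. Thus the two walks make the same decision about stopping.

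If they continue, they use the same set $S(u)$. Let $i\in E(y)\setminus S(u)$. In the walk toward $y$ this coordinate never finishes, so it moves by exactly $\tau$, and it does not pass $z_i(y)$. Since $\bar y_i$ lies strictly beyond $z_i(y)$ in the same direction, it makes the same move in the walk toward $\bar y$. The claim follows by induction.

In particular $E(y)=E(\bar y)$, so $y$ agrees with $\bar y$ outside a set of at most $s$ coordinates that is determined by $\bar y$. The map $y\mapsto\bar y$ is therefore at most $M^s$-to-one, and at least $M^{d-s}$ grid points satisfy (3.3). As the grid is finite, we may let $\eta'\downarrow\eta$ and $\tau\downarrow0$. ∎

Now let $f\in\mathcal F$ with $\beta\le1$. Lemma 1 and Assumption 2 give
$$|f(x)-f(y)|\le(s+1)\eta h+(sh)^\beta\qquad\text{for all }x\in Q(y). \tag{3.4}$$
Hence a uniformly random point of $\Gamma^d$ has reward within $C(h^\beta+\eta)$ of $f^*$ with probability at least $M^{-s}$. The problem is thereby reduced to a bandit with about $M^s$ randomly chosen arms.

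**Remark 1.** This reduction is too wasteful for very smooth rewards. Take $f(x)=-c\sum_{i\le s}(x_i-a_i)^2$ with $a$ uniform in $[0,1]^s$. By a volume comparison, a list of points chosen in advance needs size of order $h^{-\beta s/2}$ to contain an $h^\beta$-optimal point with constant probability. For $\beta>2$ this is far more than $h^{-s}$. The player must then search *inside* the cubes $Q(y)$, which are still $d$-dimensional.

## 4. Analysis for the general case

### Few variables on each small cube

The next lemma makes the search inside a cube possible. Put
$$N=2s(s+1),\qquad \kappa=\big(8N(s+1)\big)^{-r},\qquad b=(Nh)^\beta,\qquad\Lambda=\frac{\eta h+2b}{\kappa},$$
and
$$\delta=(s+1)\eta h+s\Lambda+b\ \le\ C(h^\beta+\eta h). \tag{4.1}$$

We use the Remez inequality of Brudnyi and Ganzburg [15]. It states that if $V\subset\mathbb R^n$ is a convex body, $E\subseteq V$ has positive measure, and $P$ is a real polynomial of degree at most $r$, then
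$$\sup_V|P|\le\big(4n|V|/|E|\big)^r\sup_E|P|. \tag{4.2}$$

**Lemma 3.** *Let $f\in\mathcal F$ and $y\in\Gamma^d$. There is a set $J\subseteq[d]$ with $|J|\le s$, and a polynomial $P$ of degree at most $r$ in the variables indexed by $J$, with coefficients in $[-1,1]$, such that*
$$|f(y+hu)-P(u_J)|\le\delta\qquad\text{for all }u\in[-1,1]^d .$$

*Proof.* For $r=0$ this follows from (3.4) with $J=\emptyset$. Let $r\ge1$ and $F(u)=f(y+hu)$. For $A\subseteq[d]$, let $B_A$ be the set of $u\in[-1,1]^d$ supported in $A$.

By Taylor's theorem, if $|A|\le N$, then on $B_A$ the function $F$ is within $b$ of its Taylor polynomial of degree $r$ at $0$. Likewise each $\partial_iF$ is within $h(Nh)^{\beta-1}\le b$ of its Taylor polynomial of degree $r-1$.

Let $J$ consist of those $i$ for which there is a set $A\ni i$ with $|A|\le2s$ and $\sup_{B_A}|\partial_iF|>\Lambda$.

*The set $J$ has at most $s$ elements.* Suppose it contains $s+1$ indices. Let $A$ be the union of their witnessing sets, so $|A|\le N$. For each of these indices let $P_i$ be the Taylor polynomial of $\partial_iF$ on $B_A$. Its supremum norm there satisfies $\|P_i\|>\Lambda-b>0$.

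By (4.2), the set $\{|P_i|<\kappa\|P_i\|\}$ occupies less than a fraction $1/(s+1)$ of the $|A|$-dimensional cube $B_A$. So there is a point $u\in B_A$ outside all $s+1$ of these sets. At this point
$$|\partial_iF(u)|>\kappa(\Lambda-b)-b\ge\eta h$$
for $s+1$ different indices. One of them lies outside $S(y+hu)$, which contradicts Assumption 1.

*The other coordinates can be ignored.* Let $u\in[-1,1]^d$. Apply Lemma 1 from $y+hu$ toward $y+hu_J$. It gives a vector $v\in[-1,1]^d$ with $v_J=u_J$, with at most $s$ nonzero coordinates outside $J$, and with
$$|F(u)-F(v)|\le(s+1)\eta h.$$
The set $A=J\cup\operatorname{supp}v$ has at most $2s$ elements. The segment from $v$ to $u_J$ lies in $B_A$ and changes only the coordinates in $A\setminus J$, each by at most $1$. By the definition of $J$,
$$|F(v)-F(u_J)|\le s\Lambda .$$
Finally, let $P$ be the Taylor polynomial of $F$ on $B_J$. Its coefficients lie in $[-1,1]$ by Assumption 2, and $|F(u_J)-P(u_J)|\le b$. The three errors add up to $\delta$. ∎

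### Constructing the strategy sets

On a single cube we now face a function of $s$ fixed but unknown variables. We handle it with the tied coordinates of [5, 6], rescaled to the cube.

Let $W\subset[-1,1]^s$ be the product grid with $\lceil h^{-\beta}\rceil+r+1$ equally spaced points on each axis, endpoints included. For $y\in\Gamma^d$ and $\pi:[d]\to[s]$, the *patch* $(y,\pi)$ has one arm $x(w)$ for each $w\in W$, given by
$$x(w)_i=y_i+h\,w_{\pi(i)}\qquad(i\in[d]).$$
A *random patch* has $y$ and $\pi$ independent and uniform. The feature vector $\phi(w)\in\mathbb R^p$ of an arm lists the monomials in $w$ of degree at most $r$. Thus $p=\binom{s+r}{r}\le C$, and the features of each patch span $\mathbb R^p$.

Put
$$K=\lceil(eM)^s\rceil,\qquad \Delta=(s+1)\eta+2\delta+rp\,h^\beta\ \le\ C(h^\beta+\eta).$$
Call a patch *good* for $f$ if one of its arms has reward at least $f^*-\Delta$.

**Lemma 4.** *Let $f\in\mathcal F$.*

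*(a) For every patch there is $\theta\in\mathbb R^p$ with $|f(x(w))-\langle\theta,\phi(w)\rangle|\le\delta$ for all $w\in W$.*

*(b) A random patch is good with probability at least $1/K$.*

*Proof.* Take $J$ and $P$ from Lemma 3. Substituting $u_i=w_{\pi(i)}$ in $P$ gives (a).

For (b), the point $y$ satisfies the conclusion of Lemma 2 with probability at least $M^{-s}$. The set $J$ depends only on $f$ and $y$. Given $y$, the map $\pi$ is therefore injective on $J$ with probability at least $s!/s^s\ge e^{-s}$.

Suppose both events occur, and let $y+hu$ maximize $f$ on $Q(y)$. By injectivity there is $w\in W$ with $|w_{\pi(i)}-u_i|\le h^\beta$ for all $i\in J$. The polynomial $P$ is $rp$-Lipschitz on $[-1,1]^J$ in the $\ell_\infty$ norm. Hence
$$f(x(w))\ge f(y+hu)-2\delta-rp\,h^\beta\ge f^*-\Delta. \qquad ∎$$

We also use *barycentric spanners* [16]. Any nonempty set of arms of a patch contains at most $p$ arms whose features form a basis of the span of its features, and in which every feature of the set has coordinates in $[-1,1]$. Indeed, by Cramer's rule it suffices to take a basis of maximal volume.

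### 4.1. Analysis for the stochastic model

By Lemma 4(a), each patch is a misspecified linear bandit, as are the cells in [4]. Within a patch we run a phased elimination routine in the manner of [17]. We need its guarantee only with constant probability, which avoids logarithmic factors. The routine and the proof of the following lemma are in Appendix A. Put $C_0=250p^2\log(16p)$.

**Lemma 5.** *For each $a\in(0,\frac12]$ there is a routine $\mathrm{ELIM}(a)$, which does not use $\delta$, with the following property. Run it on a patch whose best arm has mean $\mu$, and let $Y_1,Y_2,\dots$ be the observed rewards. With probability at least $\frac12$, simultaneously for all $n\ge0$,*
$$\sum_{i=1}^n(\mu-Y_i)\le\frac{C_0}{a}+Cn\big(a+\delta\log(2+\delta/a)\big).$$

About $K\log T$ patches are needed to make sure that one of them is good. To avoid paying for the logarithm, we draw them in groups and give later groups smaller exploration budgets. Unequal budgets appear in [18], index policies over base algorithms in [19], and bonuses that decay like $1/n$ in [20].

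> **Algorithm 1.**
>
> 1. Set $M=\lfloor T^{1/(2\beta+s)}/e\rfloor$ and $G=\lceil\log T\rceil$.
> 2. For $g=1,\dots,G$, draw a group of $4K$ independent random patches. Give each patch $j$ of this group its own copy of $\mathrm{ELIM}(a_j)$, where $a_j=g^2h^\beta$.
> 3. In each round, select a patch with the largest index
> $$I_j=\frac{C_0/a_j+\text{total reward collected from patch }j}{\text{number of times patch }j\text{ was selected}},$$
> where $I_j=\infty$ if $j$ has not been selected. Let its copy of $\mathrm{ELIM}$ play that round.

*Proof of Theorem 1.* Put $\rho=T^{-\beta/(2\beta+s)}$. We must show $R(T)\le CT(\rho+\eta)$. Any strategy has $R(T)\le2T$, so we may assume $\rho\le1/C$ for a constant of our choice. Since $\log T=(2+s/\beta)\log(1/\rho)$, we may thus assume
$$M\ge1,\qquad\rho\le h^\beta\le e^\beta\rho,\qquad K\le2T\rho^2,\qquad G^2h^\beta\le\tfrac12. \tag{4.3}$$

We also have
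$$\delta\log(2+\delta/h^\beta)\le C(h^\beta+\eta). \tag{4.4}$$
If $\eta h\le h^\beta$, this is immediate from (4.1). Otherwise the left side is at most $C\eta h\log(2+Ch^{-\beta})\le C\eta$.

Generate in advance, for each patch $j$, the infinite reward sequence $Y_{j,1},Y_{j,2},\dots$ of its routine. Call $j$ *successful* if it is good and the event of Lemma 5 holds for it. These events are independent, and each has probability at least $1/(2K)$. A group therefore contains no successful patch with probability at most $e^{-2}$. Let $g^*$ be the first group containing one, with $g^*=\infty$ if there is none. Then
$$\mathbb P(g^*=g)\le e^{-2(g-1)},\qquad\mathbb P(g^*=\infty)\le T^{-2}.$$

Suppose $g^*<\infty$. By Lemma 5 and (4.4), the index of a successful patch in group $g^*$ never falls below $f^*-D$, where
$$D=C\big((g^*)^2h^\beta+\eta\big).$$
Let patch $j$ be selected $n_j\ge1$ times in total. Its index was at least $f^*-D$ when it was last selected, so
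$$\sum_{i<n_j}(f^*-Y_{j,i})\le(n_j-1)D+C_0/a_j .$$
This holds trivially when $n_j=1$. Its last reward satisfies $f^*-Y_{j,n_j}\le2+Z$, where $Z=\max_{t\le T}|\xi_t|$. Summing over the patches gives
$$\sum_{t=1}^T(f^*-Y_t)\le TD+\sum_{g=1}^G\frac{4KC_0}{g^2h^\beta}+4KG(2+Z).$$

If $g^*=\infty$, the left side is at most $T(2+Z)$. Sub-Gaussianity gives $\mathbb EZ^2\le C\log T$, so by the Cauchy–Schwarz inequality this event contributes at most $C\sqrt{\log T}$ to the expectation.

The expectation of the left side is $R(T)$. The series $\sum g^2e^{-2g}$ and $\sum g^{-2}$ converge, so
$$R(T)\le C\big(T(h^\beta+\eta)+Kh^{-\beta}+KG^2\big).$$
By (4.3) this is at most $CT(\rho+\eta)$. ∎

For fixed $s$ and $\beta$, the number of arms is polynomial in $T$ and spanners can be found by enumeration. The dimension enters the running time only through drawing patches and writing down the points played.

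### 4.2. Analysis for the adversarial model

Here we run exponential weights with least squares estimates [21] on the union of the patches. As in [22, 23], we add a bonus to the estimates, in our case to offset the bias caused by misspecification. The bonus is scaled by the probability of the patch, so that its cost does not grow with the number of patches.

*Proof of Theorem 2.* Put
$$\rho=\big(\log^2T/T\big)^{\beta/(2\beta+s)},\qquad M=\big\lfloor(T/\log^2T)^{1/(2\beta+s)}/e\big\rfloor .$$
As before we may assume $\rho\le1/C$. Then $M\ge1$, $\rho\le h^\beta\le e^\beta\rho$, $\delta\le1$ and $K\log^2T\le2T\rho^2$.

Draw $m=K\lceil\log T\rceil$ independent random patches. The average $\frac1T\sum_tf_t$ belongs to $\mathcal F$, because the map $S(\cdot)$ is common to all rounds. By Lemma 4(b), some patch is good for this average with probability at least $1-1/T$. Restricting the comparator to the drawn arms thus costs at most $T\Delta+2$ in expectation. From now on we condition on the patches.

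Let $\mathcal X$ be the disjoint union of their arms, so $\log|\mathcal X|\le C\log T$. Give an arm $x$ of patch $j$ the feature $\Phi(x)\in\mathbb R^{mp}$ that equals $\phi(w)$ in block $j$ and is zero elsewhere. By Lemma 4(a), each $f_t$ is within $\delta$ of a linear function of $\Phi$ on $\mathcal X$.

Let $\nu$ be uniform on the union of one spanner from each patch, and let $H=mp^2$. Then $\Phi(x)^\top(\mathbb E_\nu\Phi\Phi^\top)^{-1}\Phi(x)\le H$ for every $x$. Set
$$\lambda=\sqrt{\frac{\log|\mathcal X|}{HT}},\qquad\gamma=2\lambda H\le C\rho\le\tfrac12 .$$

In round $t$ the player forms
$$q_t(x)\propto\exp\Big(\lambda\sum_{t'<t}\tilde f_{t'}(x)\Big),\qquad\mu_t=(1-\gamma)q_t+\gamma\nu,$$
and draws $X_t\sim\mu_t$. Its estimates are defined by
$$k_t(x,x')=\Phi(x)^\top\big(\mathbb E_{\mu_t}\Phi\Phi^\top\big)^{-1}\Phi(x'),\qquad\sigma_t(x)=\sqrt{\mu_t(\text{patch of }x)\,k_t(x,x)},$$
$$\tilde f_t(x)=k_t(x,X_t)\,Y_t+\delta\,\sigma_t(x).$$

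Write $\mathbb E_t$ for expectation given the past. The estimate $k_t(x,X_t)Y_t$ is unbiased for rewards that are linear in $\Phi$. Moreover, $k_t(x,X_t)$ vanishes unless $X_t$ lies in the patch of $x$, and $\mathbb E_tk_t(x,X_t)^2=k_t(x,x)$. By the Cauchy–Schwarz inequality, $\mathbb E_t|k_t(x,X_t)|\le\sigma_t(x)$. Therefore
$$f_t(x)-\delta\le\mathbb E_t\tilde f_t(x)\le f_t(x)+\delta+2\delta\sigma_t(x). \tag{4.5}$$

The sum of $\mu_t(x)k_t(x,x)$ over one patch is the trace of the $p\times p$ identity matrix. Hence $\mathbb E_{\mu_t}\sigma_t^2=p$. Using $q_t\le2\mu_t$ and $|Y_t|\le1$, we get
$$\mathbb E_{q_t}\sigma_t\le2\sqrt p,\qquad\mathbb E_t\mathbb E_{q_t}\tilde f_t^2\le4(mp+\delta^2p)\le8H. \tag{4.6}$$

The exploration term ensures $|k_t|\le H/\gamma$, and so $\lambda|\tilde f_t|\le2\lambda H/\gamma=1$. The exponential weights inequality, which follows from $e^z\le1+z+z^2$ for $|z|\le1$, now gives for every $x\in\mathcal X$
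$$\sum_t\tilde f_t(x)-\sum_t\mathbb E_{q_t}\tilde f_t\le\frac{\log|\mathcal X|}\lambda+\lambda\sum_t\mathbb E_{q_t}\tilde f_t^2 .$$
Take expectations and apply (4.5), (4.6) and $|\mathbb E_{q_t}f_t-\mathbb E_{\mu_t}f_t|\le2\gamma$. The regret against the best arm of $\mathcal X$ is then at most
$$\frac{\log|\mathcal X|}\lambda+8\lambda HT+2\gamma T+(2+4\sqrt p)\,\delta T\le CT(\rho+\eta).$$
Adding $T\Delta+2$ completes the proof. ∎

**Remark 2.** Some link between the active sets of different rounds is necessary. Let $d\ge T$ and $f_t(x)=\pm x_t$, with independent random signs. Each $f_t$ has a 1-sparse gradient. Any player earns $0$ in expectation, while the best fixed point earns $T/2$.

### 4.3. Lower bounds on regret

We use the change of measure argument of [24] in the following form.

**Lemma 6.** *Let $f^{(1)},\dots,f^{(n)}$ be nonnegative functions with maximum $a$ such that the sets $\{f^{(j)}>0\}$ are disjoint. Suppose that $n\ge\max(4,a^2T)$ and that the noise is standard Gaussian. Then every algorithm has regret at least $aT/4$ on one of them.*

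*Proof.* Let $T_j$ count the plays in $\{f^{(j)}>0\}$. Let $\mathbb P_j$ be the law of the interaction under $f^{(j)}$, and $\mathbb P_0$ its law under the zero function. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le a^2\,\mathbb E_0T_j/2$ and $\sum_jT_j\le T$. The inequalities of Pinsker and Jensen give
$$\frac1n\sum_j\mathbb E_jT_j\le\frac Tn+\frac{aT}2\sqrt{\frac Tn}\le\frac{3T}4 .$$
The regret under $f^{(j)}$ is at least $a(T-\mathbb E_jT_j)$. ∎

*Proof of Theorem 3.* The first bound is the usual one in $s$ variables. Let $\psi\ge0$ be smooth, compactly supported in $(0,1)^s$, and of maximum $1$. Put $m=\lceil T^{1/(2\beta+s)}\rceil+3$. For small $c=c(s,\beta)\le1$, the functions
$$c\,m^{-\beta}\,\psi\big(m(x_1,\dots,x_s)-j\big),\qquad j\in\{0,\dots,m-1\}^s,$$
belong to $\mathcal F$. Lemma 6 applies with $n=m^s$ and $a=cm^{-\beta}$.

For the second bound, choose a maximal set $V\subseteq\{-1,1\}^d$ with pairwise Hamming distances at least $d/4$. By Hoeffding's inequality, $|V|\ge e^{d/8}\ge T$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,3/4]$, with $\chi(1)=1$. Put
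$$f^{(v)}(x)=c\,\eta\,\chi\Big(\frac1d\sum_{i=1}^dv_i(2x_i-1)\Big),\qquad v\in V.$$
Then $\|\nabla f^{(v)}\|_1\le2c\eta\sup_{[-1,1]}|\chi'|$. The partial derivatives of order at most $r$ are bounded and Lipschitz, with constants $O(c)$ uniformly in $d$. So $f^{(v)}\in\mathcal F$ for small $c=c(\beta)\le1$.

If $f^{(v)}$ and $f^{(v')}$ are both positive at some point, then $\|v+v'\|_1>3d/2$. The Hamming distance between $v$ and $v'$ is then below $d/4$, so $v=v'$. Lemma 6 applies with $a=c\eta$. ∎

**Remark 3.** Both parts of Assumption 1 are needed. If continuity of the gradient is dropped, Lemma 6 applied to (1.1) gives regret at least $T/8$ for $T\le2^d$, with $s=\beta=1$ and $\eta=0$. Nor can the $\ell_1$ norm be replaced by an $\ell_q$ norm with $q>1$. For $\eta=1$ the functions $f^{(v)}$ force linear regret, although $\|\nabla f^{(v)}\|_q\le d^{1/q-1}$ tends to zero as $d$ grows.

## 5. Concluding Remarks

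For continuously differentiable rewards, having $s$ active coordinates at each point gives the same order of minimax regret as having $s$ known variables. The ambient dimension does not enter the bound. An $\ell_1$ deviation $\eta$ from sparsity costs order $\eta$ per round, and in high dimensions this cost is unavoidable.

**Noiseless evaluations.** The patches also give a non-adaptive method for global optimization. Draw $K\lceil\log(1/\zeta)\rceil$ random patches and evaluate $f$ on a spanner of each. By Lemma 4(a), linear interpolation estimates every arm within $(p+1)\delta$. With probability at least $1-\zeta$, the arm with the largest estimate is within $\Delta+2(p+1)\delta$ of the optimum. For fixed $s$ and $\beta$, error $O(\varepsilon+\eta)$ is thus reached with $O(\varepsilon^{-s/\beta}\lceil\log(1/\zeta)\rceil)$ evaluations, whatever the dimension.

**Future work.** We do not know whether the logarithmic factor or the knowledge of $\eta$ in Theorem 2 can be removed. We have not optimized the polynomial dependence on $s$. Finally, the walk of Section 3 relies on the product structure of the cube, and it would be interesting to know which other domains admit dimension-free regret.

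## Appendix A. The elimination routine

Let $L=\lceil\log_2(1/a)\rceil$, so that $a/2<2^{-L}\le a$. Let $\mathcal X_1$ be the set of all arms of the patch. In phase $\ell=1,\dots,L$, the routine $\mathrm{ELIM}(a)$ does the following.

1. It picks a barycentric spanner of $\mathcal X_\ell$ and plays each of its arms $m_\ell=\lceil2\cdot4^\ell\log(8p\,2^{L-\ell+1})\rceil$ times.
2. For $x\in\mathcal X_\ell$ it writes the feature of $x$ as a combination of the spanner features. It lets $\hat f(x)$ be the same combination of the empirical means from this phase.
3. It keeps $\mathcal X_{\ell+1}=\{x\in\mathcal X_\ell:\hat f(x)\ge\max_{\mathcal X_\ell}\hat f-(2p+1)2^{-\ell}\}$.

After phase $L$ it plays a fixed arm of $\mathcal X_{L+1}$ forever.

*Proof of Lemma 5.* An empirical mean in phase $\ell$ has error above $2^{-\ell}$ with probability at most $2e^{-m_\ell4^{-\ell}/2}\le2^{-(L-\ell+1)}/(4p)$. With probability at least $\frac34$ this happens in no phase, and we work on that event.

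Put $\omega=2(p+1)\delta$. By Lemma 4(a), $|\hat f-f|\le p2^{-\ell}+\omega/2$ on $\mathcal X_\ell$. Writing $\mu_\ell=\max_{\mathcal X_\ell}f$, we obtain
$$f(x)\ge\mu_\ell-(4p+1)2^{-\ell}-\omega\qquad\text{for all }x\in\mathcal X_{\ell+1}. \tag{A.1}$$

If $\omega\le2^{-\ell}$, the best arm of $\mathcal X_\ell$ is kept, and $\mu_{\ell+1}=\mu_\ell$. Otherwise (A.1) gives $\mu_{\ell+1}\ge\mu_\ell-(4p+2)\omega$. Since $2^{-\ell}>a/2$, the second case occurs in at most $\log_2(2+4\omega/a)$ phases. Combining this with (A.1), for $1\le\ell\le L+1$ and $x\in\mathcal X_\ell$ we have
$$\mu-f(x)\le10p\,2^{-\ell}+C\delta\log(2+\delta/a).$$
For $\ell=1$ this holds because $|f|\le1$.

Now $m_\ell\le3\cdot4^\ell(L-\ell+1)\log(16p)$, so
$$\sum_{\ell=1}^Lp\,m_\ell\cdot10p\,2^{-\ell}\le30p^2\log(16p)\sum_{\ell=1}^L2^\ell(L-\ell+1)\le\frac{240p^2\log(16p)}a .$$
After phase $L$ we have $10p\,2^{-(L+1)}\le5pa$. The first $n$ arms played therefore satisfy
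$$\sum_{i=1}^n\big(\mu-f(X_i)\big)\le\frac{240p^2\log(16p)}a+Cn\big(a+\delta\log(2+\delta/a)\big).$$

It remains to add the noise. The process $\exp\big(-a\sum_{i\le n}\xi_i-a^2n/2\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $\frac34$,
$$-\sum_{i=1}^n\xi_i\le\frac{\log4}a+\frac{an}2\qquad\text{for all }n.$$
Both events hold with probability at least $\frac12$. Adding the last two displays proves the lemma. ∎
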